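\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Div}{div}

\title{A short proof of local well-posedness for the damped\\
second order flow in image denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baravdish, Svensson, Gulliksson and Zhang proposed a damped second order flow
for image denoising. Their main theorem states that, for $p\in[1,2]$ and an
initial image in $H^2$, the flow has a unique weak solution for a short time.
We give an elementary proof of this theorem. A small inertial term turns the
flow into an ordinary differential equation in $H^1$. One comparison estimate
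then shows both that these approximations converge and that the solution is
unique. Linear hyperbolic theory, Schauder's theorem and compact embeddings are
not used. The proof needs only an initial image in $H^1$, applies on any open
set, and gives an explicit lower bound for the existence time.

\medskip\noindent
\emph{Keywords}: image denoising; damped flow; telegraph-diffusion equation;
weak solution; local well-posedness; energy method.

\smallskip\noindent
Math Subject Classification: 35A01, 35A02, 35L72
\end{abstract}

\section{Introduction.}

A common way to remove noise from a digital image is to take the image as the
initial state of an evolution equation that smooths flat regions strongly and
edges only weakly. \citet{PM} did this with a diffusion coefficient that
decreases with the size of the gradient. \citet{Catte} obtained a well-posed
model by applying a Gaussian filter to the gradient inside the coefficient.
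\citet{RZ} replaced diffusion by a damped wave equation, and \citet{Cao}
combined the last two ideas.

The damped flow of \citet{BSGZ} belongs to this family. For a noisy image $u_0$
on $\Omega\subset\mathbf{R}^N$, it reads
\begin{equation}\label{flow}
\left\{\begin{array}{rl}
u_{tt}+\eta u_t-\Div\Big((\varepsilon+|\nabla G_\sigma\star u|^2)^{\frac{p-2}{2}}
\nabla u\Big)=0 & \text{in } (0,T)\times\Omega,\\[2pt]
u(x,0)=u_0(x),\quad u_t(x,0)=0 & \text{in } \Omega,\\[2pt]
\partial_n u=0 & \text{on } (0,T)\times\partial\Omega.
\end{array}\right.
\end{equation}
Here $p\in[1,2]$, $\eta\ge0$ and $\varepsilon,\sigma>0$ are fixed parameters,
$G_\sigma(x)=(2\pi\sigma)^{-N/2}e^{-|x|^2/(2\sigma)}$, and
$(\nabla G_\sigma\star u)(x)=\int\nabla G_\sigma(y)u(x+y)\,dy$. The main theorem
of that paper \citep[Theorem 2.4]{BSGZ} concerns $\eta>0$, a bounded domain in
dimension two or three, and $u_0\in H^2(\Omega)$. It asserts that \eqref{flow}
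has exactly one weak solution when $T$ is below a threshold depending on
$\|u_0\|_{H^1(\Omega)}$, $G_\sigma$ and $\Omega$.

The proof given there follows \citet{Catte} and \citet{Cao}. One freezes the
coefficient, solves the resulting linear hyperbolic problem by Galerkin's
method, and finds a set that the solution map leaves invariant. Compact
embeddings give the weak continuity of this map, and Schauder's theorem gives a
fixed point. Uniqueness needs a separate argument, which uses the backward test
function $\int_t^s(u_1-u_2)\,d\tau$ of \citet[Section 7.2]{Evans} and is repeated
over short time intervals. The same steps appear, for related models, in more
concise form in \citet{MRM} and recently in \citet{KR}. For a coupled
telegraph-diffusion system, \citet{MJRM} construct local solutions by
contraction. That argument also starts from the linearized problem, and it
estimates the equation after differentiating it in time.

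In this paper, we prove the theorem in two steps. First, we add the term
$-h^2\Delta u_{tt}$ to the left side of \eqref{flow}. The result is an ordinary
differential equation in $H^1(\Omega)$, whose energy satisfies
$E'\le CE^{3/2}$ uniformly in $h$. Second, we integrate the equation once in
time and treat the accumulated flux as a second unknown. If this unknown is
weighted by the reciprocal of the diffusion coefficient, the leading terms
cancel when two solutions are compared. This gives
\[
\|u^h(t)-u^k(t)\|_{L^2(\Omega)}^2\le C(h+k)
\]
for solutions with parameters $h,k\ge0$. Letting $h,k\to0$ yields existence, and
taking $h=k=0$ yields uniqueness. The only existence theorem for differential
equations that we use is that of Picard and Lindel\"of. We obtain a solution on
an explicit time interval for every $u_0\in H^1(\Omega)$ and every open set
$\Omega$.

The individual devices are classical. The added term is a regularization of the
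kind introduced by \citet{BBM} and known in fluid dynamics as Voigt
regularization; see \citet{KT} for its use in reducing an equation to an
ordinary differential equation in a Sobolev space. Bounding approximations in a
strong norm and comparing them in a weak one is standard for quasilinear
equations; see \citet{Kato} and \citet[Chapter 3]{MB}. The weight is the usual
symmetrizer of the first order form of the wave equation, in the sense of
\citet{Friedrichs}. The once integrated equation also occurs, for another
purpose, in \citet[Lemma 3.3]{MRM}. Our contribution is to combine these devices
into a short proof for \eqref{flow}.

Section 2 contains the definitions, the theorem and its complete proof.
Section 3 summarizes the result and its scope.

\section{Well-posedness of the flow: A direct proof.}

We first fix the notation. Let $\Omega\subset\mathbf{R}^N$, $N\ge1$, be open. We
omit $\Omega$ from the names of function spaces. We write $(\cdot,\cdot)$ and
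$\|\cdot\|$ for the inner product and the norm of $L^2$, for both functions and
vector fields, and $\|\cdot\|_\infty$ for the norm of $L^\infty$. A prime denotes
a time derivative. As usual, $H^1\subset L^2\subset(H^1)^*$. For a vector field
$q\in L^2$, define $\Div q\in(H^1)^*$ by
\[
\langle\Div q,\varphi\rangle=-(q,\nabla\varphi),\qquad\varphi\in H^1.
\]
Since $\varphi$ ranges over all of $H^1$, this incorporates the Neumann condition.

The only property of the filter that we need is that it is linear and satisfies
\begin{equation}\label{kappa}
\|\nabla G_\sigma\star v\|_\infty\le\kappa\|v\|,\qquad v\in L^2.
\end{equation}
When $v$ is extended by zero outside $\Omega$, the Cauchy--Schwarz inequality
gives \eqref{kappa} with $\kappa=\|\nabla G_\sigma\|_{L^2(\mathbf{R}^N)}$. Any
other linear extension that satisfies \eqref{kappa}, such as reflection in the
sides of a rectangle, may be used instead. Put
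\[
a(v)=(\varepsilon+|\nabla G_\sigma\star v|^2)^{\frac{p-2}{2}},\qquad
b(v)=\frac1{a(v)},\qquad
\alpha=\varepsilon^{\frac{p-2}{2}},\qquad
\ell=(2-p)\kappa\,\varepsilon^{\frac{1-p}{2}}.
\]
We use the solution class of \citet{BSGZ}.

\begin{definition}
A weak solution of \eqref{flow} on $(0,T)$ is a function $u$ with
\[
u\in L^\infty(0,T;H^1),\qquad u'\in L^\infty(0,T;L^2),\qquad
u''\in L^\infty(0,T;(H^1)^*),
\]
such that $u(0)=u_0$, $u'(0)=0$, and $u''+\eta u'=\Div(a(u)\nabla u)$ in
$(H^1)^*$ for a.e.\ $t\in(0,T)$.
\end{definition}

It is convenient to integrate once in time and to allow an error in the flux.

\begin{definition}
Let $f\in L^\infty(0,T;L^2)$ be a vector field. A function
$u\in L^\infty(0,T;H^1)$ with $u'\in L^\infty(0,T;L^2)$ and $u(0)=u_0$ is a
\emph{solution with residual $f$} if, for a.e.\ $t\in(0,T)$,
\begin{equation}\label{integrated}
u'+\eta(u-u_0)=\Div(Q_u+f),\qquad\text{where }\ Q_u(t)=\int_0^t a(u)\nabla u\,ds.
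\end{equation}
\end{definition}

The weak solutions are exactly the solutions with residual $0$. Indeed,
integrating the equation of a weak solution gives \eqref{integrated} with $f=0$.
Conversely, if $f=0$, then $u'=\Div Q_u-\eta(u-u_0)$ is Lipschitz in time with
values in $(H^1)^*$ and vanishes at $t=0$. Differentiating this identity returns
the equation.

We prepare the theorem with three lemmas. The first records the properties of
the coefficient.

\begin{lemma}\label{coefficient}
The maps $a,b:L^2\to L^\infty$ are of class $C^1$. For all $v,w\in L^2$,
\[
0<a(v)\le\alpha,\qquad
\|b(v)-b(w)\|_\infty\le\ell\|v-w\|,\qquad
\|a(v)-a(w)\|_\infty\le\alpha^2\ell\|v-w\|.
\]
In particular, $\|b(u)'\|_\infty\le\ell\|u'\|$ at every time at which a curve $u$
in $L^2$ is differentiable.
\end{lemma}

\begin{proof}
We have $b(v)=\psi(\nabla G_\sigma\star v)$, where
$\psi(\xi)=(\varepsilon+|\xi|^2)^{(2-p)/2}\ge1/\alpha$. The functions $\psi$ and
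$1/\psi$ are smooth, so Taylor's formula and \eqref{kappa} show that $b$ and $a$
are $C^1$. Since $p\ge1$,
\[
|\nabla\psi(\xi)|=(2-p)|\xi|(\varepsilon+|\xi|^2)^{-p/2}
\le(2-p)\varepsilon^{\frac{1-p}{2}}.
\]
This gives the bound for $b$. The bound for $a$ follows from
$a(v)-a(w)=a(v)a(w)(b(w)-b(v))$.
\end{proof}

Next we construct solutions with a small residual. We use the Picard--Lindel\"of
theorem in the following form; see, e.g., \citet[Section 4.3]{CH}. If $X$ is a
Banach space and $\Phi:X\to X$ is Lipschitz on bounded sets, then $z'=\Phi(z)$,
$z(0)=z_0$, has a $C^1$ solution on a maximal interval $[0,t^*)$, and this
solution is unbounded if $t^*<\infty$.

\begin{lemma}[Approximation]\label{approximation}
Let $u_0\in H^1$ and $R=\sqrt\alpha\,\|\nabla u_0\|$, and suppose that
$\alpha\ell RT\le1$. For every $h>0$ there is a solution $u^h$ with a residual
$f^h$ such that, on $[0,T]$,
\[
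\|f^h\|\le2Rh,\qquad\|(u^h)'\|\le M,\qquad\|\nabla u^h\|\le M,
\]
where $M$ does not depend on $h$.
\end{lemma}

\begin{proof}
The map $J_hv=v-h^2\Div\nabla v$ is the Riesz isomorphism $H^1\to(H^1)^*$ for the
equivalent inner product $(v,\varphi)+h^2(\nabla v,\nabla\varphi)$. Consider the
problem
\begin{equation}\label{ode}
J_hu''=\Div(a(u)\nabla u)-\eta u',\qquad u(0)=u_0,\quad u'(0)=0.
\end{equation}
After applying $J_h^{-1}$, this is an ordinary differential equation for $(u,u')$
in $H^1\times H^1$. By Lemma \ref{coefficient}, its right side is Lipschitz on
bounded sets. Let $u\in C^2([0,t^*);H^1)$ be the maximal solution, and put
\[
E=\|u'\|^2+h^2\|\nabla u'\|^2+(a(u)\nabla u,\nabla u).
\]
Since $u'(t)\in H^1$, we may test \eqref{ode} with $u'$. Using
$|a(u)'|=a(u)^2|b(u)'|\le\alpha\ell\|u'\|\,a(u)$, we find
\[
E'=-2\eta\|u'\|^2+(a(u)'\nabla u,\nabla u)\le\alpha\ell E^{3/2},
\qquad E(0)\le R^2.
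\]
Comparison with the solution $R^2(1-\alpha\ell Rt/2)^{-2}$ of
$z'=\alpha\ell z^{3/2}$ gives $E\le4R^2$ on $[0,T]\cap[0,t^*)$. On this interval
we therefore have $\|u'\|\le2R$ and $h\|\nabla u'\|\le2R$. As $b(0)=1/\alpha$, we
also have
\[
\|u\|\le\|u_0\|+2RT,\qquad
\|\nabla u\|^2\le\|b(u)\|_\infty E\le4R^2\big(\alpha^{-1}+\ell\|u\|\big).
\]
Thus $(u,u')$ stays bounded in $H^1\times H^1$, so $t^*>T$. The bounds for
$\|u'\|$ and $\|\nabla u\|$ do not involve $h$. Finally, integrating \eqref{ode}
in time shows that $u^h=u$ satisfies \eqref{integrated} with
$f^h=h^2\nabla u'$, and $\|f^h\|\le2Rh$.
\end{proof}

The last lemma will give both the convergence of $u^h$ and uniqueness.

\begin{lemma}[Comparison]\label{comparison}
Let $T>0$ be arbitrary. Let $u_1,u_2$ be solutions with residuals $f_1,f_2$ and
the same initial image. Suppose that $\|u_i'\|\le M$ and $\|\nabla u_i\|\le M$
a.e.\ on $(0,T)$ for $i=1,2$. Then, with $c=\alpha\ell M(1+2\sqrt\alpha)$,
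\begin{equation}\label{stability}
\max_{0\le t\le T}\|u_1(t)-u_2(t)\|^2\le4Me^{cT}\int_0^T\|f_1-f_2\|\,dt.
\end{equation}
\end{lemma}

\begin{proof}
Write $y=u_1-u_2$, $q=Q_{u_1}-Q_{u_2}$, $f=f_1-f_2$, $a_i=a(u_i)$ and
$b_i=b(u_i)$. Both $y$ and $q$ belong to $W^{1,\infty}(0,T;L^2)$ and vanish at
$t=0$. Subtract the two equations \eqref{integrated}, and multiply
$q'=a_1\nabla u_1-a_2\nabla u_2$ by $b_1$. This gives
\begin{equation}\label{system}
y'+\eta y=\Div(q+f),\qquad b_1q'=\nabla y+(b_2-b_1)a_2\nabla u_2.
\end{equation}
By Lemma \ref{coefficient}, the function
\[
F=\|y\|^2+(b_1q,q)
\]
is Lipschitz on $[0,T]$, with $F(0)=0$, $\|y\|^2\le F$ and $\|q\|^2\le\alpha F$.
Test the first equation in \eqref{system} with $y(t)\in H^1$ and the second with
$q(t)\in L^2$. The terms $-(q,\nabla y)$ and $(\nabla y,q)$ cancel in the sum.
Hence, for a.e.\ $t$,
\begin{align*}
F'&=-2\eta\|y\|^2-2(f,\nabla y)+2\big((b_2-b_1)a_2\nabla u_2,q\big)+(b_1'q,q)\\
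&\le4M\|f\|+2\alpha\ell M\|y\|\,\|q\|+\ell M\|q\|^2\\
&\le4M\|f\|+cF.
\end{align*}
Gr\"onwall's inequality yields \eqref{stability}.
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{main}
Let $\Omega\subset\mathbf{R}^N$ be open, $p\in[1,2]$, $\eta\ge0$,
$\varepsilon,\sigma>0$ and $u_0\in H^1(\Omega)$, and let $\kappa$ be as in
\eqref{kappa}. Then \eqref{flow} has a weak solution on $(0,T)$ whenever
\begin{equation}\label{time}
(2-p)\,\kappa\,\varepsilon^{\frac{p-4}{4}}\,\|\nabla u_0\|_{L^2(\Omega)}\,T\le1.
\end{equation}
For every $T>0$, it has at most one weak solution on $(0,T)$.
\end{theorem}

\begin{proof}
{\bf Existence.} Condition \eqref{time} is the inequality $\alpha\ell RT\le1$, so
Lemma \ref{approximation} provides the functions $u^h$. By Lemma
\ref{comparison},
\[
\max_{0\le t\le T}\|u^h(t)-u^k(t)\|^2\le8MRTe^{cT}(h+k),\qquad h,k>0.
\]
Hence, as $h\to0$, $u^h$ converges in $C([0,T];L^2)$ to a function $u$ with
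$u(0)=u_0$. The derivatives $(u^h)'$ and $\nabla u^h$ converge to $u'$ and
$\nabla u$ as distributions, and they are bounded by $M$ in $L^\infty(0,T;L^2)$.
Therefore $u'$ and $\nabla u$ obey the same bound, and the convergence also holds
weakly in $L^2(0,T;L^2)$. By Lemma \ref{coefficient}, $a(u^h)\to a(u)$ in
$C([0,T];L^\infty)$, so
\[
a(u^h)\nabla u^h\rightharpoonup a(u)\nabla u\quad\text{in }L^2(0,T;L^2).
\]
Integration in time and $\Div$ are bounded linear operators, so they preserve
weak convergence. Since $\|f^h\|\le2Rh$, we may pass to the limit in
\eqref{integrated}, weakly in $L^2(0,T;(H^1)^*)$. Thus $u$ is a solution with
residual $0$, that is, a weak solution.

{\bf Uniqueness.} Any two weak solutions on $(0,T)$ satisfy the assumptions of
Lemma \ref{comparison} with $f_1=f_2=0$ and some finite $M$. By
\eqref{stability}, they coincide.
\end{proof}

\begin{remark}
Theorem \ref{main} contains Theorem 2.4 of \citet{BSGZ}, because
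$H^2\subset H^1$, $\|\nabla u_0\|\le\|u_0\|_{H^1}$, and $\kappa$ depends at most
on $G_\sigma$ and $\Omega$. The fixed parameters $p$ and $\varepsilon$ enter the
threshold in both proofs. In fact, the original proof requires
\[
(2-p)N(C_2C_3)^2\varepsilon^{\frac{p-4}{2}}\|u_0\|_{H^1}^2(2T^2+1)(T+2\eta)<1,
\]
where $C_2$ is an admissible value of $\kappa$ and $C_3\ge1$. This requirement
implies \eqref{time}, since $(2-p)^2\le(2-p)N$ and $T^2\le(2T^2+1)T$. The
original proof also displays a bound for $T$ of order $\|u_0\|_{H^1}^{-2/3}$.
That bound is necessary but not sufficient for the requirement above. It is not
part of the statement of the theorem, and we do not claim it.
\end{remark}

\section{Conclusion.}

We have proved local existence and uniqueness for the damped flow with
$p\in[1,2]$ and $u_0\in H^1(\Omega)$, using an energy bound for an ordinary
differential equation and one comparison estimate. The Gaussian filter and the
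form of the coefficient enter only through Lemma \ref{coefficient}, and no
regularity of the boundary is needed. For $p=2$, condition \eqref{time} holds for
every $T$. For $p<2$, the existence result is local in time and the guaranteed
interval shrinks as $\varepsilon\to0$. Global existence and the limit
$\varepsilon\to0$ are not addressed here.

\end{document}
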